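# A 1.85-Approximation for Energy-Aware Online Task Offloading with Frequency Scaling under Independent Periodic States

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge computing controller must select base stations, servers, resource shares, and clock frequencies online, minimizing time average latency within a time average energy budget. For this problem, Liu, Mao, Shang, Liu, and Yang obtained an approximation ratio of $2.62R_F$ at best, where $R_F$ is the largest ratio between the highest and lowest frequencies of a server. This paper gives a randomized online algorithm with ratio 1.85 in expectation, for all frequency ranges and all continuous convex energy functions. We assume a feasible budget, nonnegative prices, bounded per-slot costs, and independent system states with periodic distributions. The algorithm runs in polynomial time per slot and meets the budget in expected time average. The ratio also improves on the factor 2 that known general methods give at fixed frequencies, a factor that is NP-hard to beat in unrestricted linear congestion games. The main tool is a dependent rounding scheme that lowers the load variance in one network layer while controlling the positive correlation created in the other.**

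***Index Terms*—Online Task Offloading, Frequency Scaling, Dependent Rounding**

## I. Introduction

A task offloaded to the network edge occupies three shared resources: an access link, a fronthaul link, and a server. Its latency depends on the congestion of all three. Faster server clocks reduce this latency, but they consume more electricity, whose price changes over time.

Liu *et al.* [1] formulated this trade-off as the energy-aware online task offloading and resource allocation (*EOTORA*) problem. Their main result [1, Theorem 4] is an online algorithm that meets the energy budget and has time average latency at most

$$\frac{2.62R_F}{1-8\lambda}\rho^*+\frac{BD}{V},\qquad R_F=\max_n\frac{F_n^U}{F_n^L}.$$

Here $\rho^*$ is the optimal latency, $[F_n^L,F_n^U]$ is the frequency range of server $n$, $D$ is the period of the states, $B$ is a constant, and $\lambda$ and $V$ are parameters. For the 1.8–3.6 GHz processor considered in [1], the ratio in this bound is at least 5.24.

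There are two obstacles to a better bound. First, assignments and frequencies must be optimized together, and the approximation loss must fall on latency alone, since the budget cannot be scaled. Second, even at fixed frequencies, independent rounding of the configuration linear program loses a factor of 2 [2]. Correlating the devices' choices is the usual remedy. Here, however, separating two devices at the base stations can push them onto the same server.

This paper overcomes both obstacles. Our contributions are the following.

- We design a rounding scheme that preserves all marginals and keeps the expected squared load of every link and server within a factor 1.85 of its relaxed value (Theorem 1).
- We show that frequency scaling adds no further loss. This gives a per-slot guarantee with factor 1.85 on latency and factor 1 on energy cost (Theorem 2).
- For bounded, independent, periodic states with nonnegative prices and a feasible budget (Assumption 1), we obtain expected time average latency at most $1.85\rho^*+BD/V$ within the budget. Increasing $V$ over time removes the additive term (Theorem 3).

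After reviewing earlier results in Section II, we state the problem in Section III and relax it in Section IV. Section V contains the algorithms and their analysis, and Section VI closes the paper.

## II. Related Works

Several offloading algorithms are based on congestion games. In [4], Jošilo and Dán obtain a constant ratio for wireless and computing resource allocation by computing an equilibrium. In [5], Liu *et al.* use best responses to select access points and servers, and [1] builds on that method. The constant 2.62 is the price of anarchy of weighted linear congestion games [6].

Better ratios are known outside the offloading literature. In [2], Makarychev and Sviridenko round a configuration linear program for problems with convex resource costs. Their result gives ratio $2+\epsilon$ for one slot of *EOTORA* at fixed frequencies, and their decoupling inequality covers general convex costs. We therefore regard 2 as the ratio to beat. In [3], Paccagnan and Gairing prove that a ratio below 2 is NP-hard for linear congestion games with arbitrary strategy sets; see [7] for weighted games. In [8], Im and Li obtain ratio $4/3$ for the sum of squared loads when each job uses a single resource. In [9], Feng, Hu, and Li recover that ratio through a water-filling convex program. Our relaxation is a perspective form of their program, applied to each resource.

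Rounding with strong negative correlation was introduced by Bansal, Srinivasan, and Svensson [10] and developed in [8], [11], [12]. We take from this line of work the idea of groups that each select at most one job at a time. We also use random arrival times with exponentially decaying availability, as in the contention resolution scheme of Lee and Singla [13]. The guarantees in [8], [10]–[12] concern assignments to one layer of machines. Our analysis also bounds the effect of the rounding on a second layer.

The online part uses Neely's drift-plus-penalty (*DPP*) method [14], including its standard multi-slot and variable-$V$ forms. The per-slot guarantee that it requires is Lagrangian multiplier preserving, in the sense originating with Jain and Vazirani [15].

## III. System Model and Problem Formulation

### A. System Model

We use the model of [1]. There are $K$ base stations, $N$ servers, and $I$ mobile devices (MDs). In slot $t$, MD $i$ has a task with data length $d_{i,t}>0$ and size $f_{i,t}>0$.

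Base station $k$ has access bandwidth $W_k^A$, fronthaul bandwidth $W_k^F$, and fronthaul spectrum efficiency $h_k^F$. Its channel to MD $i$ has spectrum efficiency $h_{i,k,t}$. Server $n$ has suitability $\sigma_{i,n}$ for MD $i$. It runs at a frequency $\omega_n\in[F_n^L,F_n^U]$, where $F_n^L>0$, and consumes energy $g_n(\omega_n)$, where $g_n$ is continuous and convex.

A *strategy* of MD $i$ is a pair $(k,n)$ such that base station $k$ is connected to server $n$ and $h_{i,k,t},\sigma_{i,n}>0$. The set $\mathcal Z_i$ of strategies is nonempty and may change with the state. If MD $i$ receives fractions $\psi^A$, $\psi^F$, and $\phi$ of its three resources, its latency is

$$\frac{d_{i,t}}{W_k^Ah_{i,k,t}\psi^A}+\frac{d_{i,t}}{W_k^Fh_k^F\psi^F}+\frac{f_{i,t}}{\omega_n\sigma_{i,n}\phi}.$$

The fractions allocated on each resource sum to at most one.

### B. Problem Formulation

In slot $t$, the controller observes $\beta_t=(\mathbf f_t,\mathbf d_t,\mathbf h_t,p_t)$, where $p_t$ is the electricity price. It then makes a decision $\alpha_t$ consisting of strategies, fractions, and frequencies. Let $T_t(\alpha_t)$ be the total latency of the MDs. For the budget $\bar C$, let

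$$\Theta_t(\alpha_t)=p_t\sum_n g_n(\omega_n)-\bar C.$$

The problem is

$$\min\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[T_t(\alpha_t)]\quad\text{s.t.}\quad\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\Theta_t(\alpha_t)]\le0.\tag{EOTORA}$$

Let $\rho^*$ be the infimum over all feasible policies, including those that know future states.

**Assumption 1.** The states are independent across slots, $\beta_t$ and $\beta_{t+D}$ have the same distribution, and $p_t\ge0$. The problem is feasible. Moreover, $|\Theta_t|\le\Theta_{\max}$ for all decisions, and the latency under optimal fractions is uniformly bounded.

This covers the model of [1], in which states are periodic trends plus iid noise, whenever costs are bounded and prices are nonnegative. Unlike [1, Assumption 1], it requires no strict slack in the budget. The controller does not need to know the distributions.

## IV. Problem Simplification and Relaxation

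Fix a slot. Let $\mathcal R$ be the set of access links, fronthaul links, and servers. The weight of MD $i$ on resource $r$ is, respectively,

$$w_{i,r}=\sqrt{\frac{d_{i,t}}{W_k^Ah_{i,k,t}}},\qquad\sqrt{\frac{d_{i,t}}{W_k^Fh_k^F}},\qquad\sqrt{\frac{f_{i,t}}{\sigma_{i,n}}}.$$

Sums involving $w_{i,r}$ range over the MDs that can use $r$. Let $X_{i,r}\in\{0,1\}$ indicate that MD $i$ uses $r$, and let $L_r=\sum_iw_{i,r}X_{i,r}$ be the load. To unify notation, we give each link the frequency range $\{1\}$ and the energy function $g_r=0$.

**Lemma 1** ([1]). *For fixed strategies and frequencies, it is optimal to give each user $i$ of $r$ the fraction $w_{i,r}/L_r$. Then $T_t=\sum_rL_r^2/\omega_r$.*

*Proof.* If the users' fractions $\phi_i$ sum to at most one, Cauchy–Schwarz gives $\sum_iw_{i,r}^2/\phi_i\ge L_r^2$. The stated fractions attain equality. □

From now on, all decisions use these fractions. Given $V>0$ and a queue backlog $Q\ge0$, the per-slot problem of *DPP* is

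$$\min_\alpha\ VT_t(\alpha)+Q\Theta_t(\alpha).\tag{P2}$$

This problem is NP-hard [1]. To relax it, set $R=1.85$ and $e_r(\omega)=Qp_tg_r(\omega)$. For $L\ge0$, define

$$G_r(L)=\min_{\omega\in[F_r^L,F_r^U]}\left\{\frac{RVL^2}{\omega}+e_r(\omega)\right\},\qquad H_r(L)=G_r(L)-G_r(0).\tag{1}$$

Since $L^2/\omega$ is jointly convex, $H_r$ is convex. It is also nondecreasing.

Let $x_i$ be a probability distribution on $\mathcal Z_i$, and let $x_{i,r}$ be the probability that a strategy drawn from $x_i$ uses $r$. Write $\Lambda_r=\sum_iw_{i,r}$. Our relaxation is

$$\begin{aligned}\min_{x,q}\quad&\sum_{r\in\mathcal R}\left[G_r(0)+\sum_iq_{i,r}H_r\!\left(\frac{w_{i,r}x_{i,r}}{q_{i,r}}\right)\right]\\ \text{s.t.}\quad&\frac{w_{i,r}}{\Lambda_r}x_{i,r}\le q_{i,r}\le x_{i,r},\qquad\sum_iq_{i,r}\le1.\end{aligned}\tag{CP}$$

A term with $q_{i,r}=0$ is zero. The perspective of a convex function is convex, so CP is a convex program.

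**Lemma 2.** *For every decision $\alpha$, the optimal value of CP is at most $RVT_t(\alpha)+Q\Theta_t(\alpha)+Q\bar C$.*

*Proof.* Let $x$ encode the strategies of $\alpha$. Put $q_{i,r}=w_{i,r}/L_r$ for the users of $r$, and zero otherwise. This solution is feasible and has value $\sum_rG_r(L_r)$. Now substitute the frequencies of $\alpha$ in (1). □

For given $x$, we choose $q$ by water-filling, as in [9]. If $\sum_ix_{i,r}\le1$, put $\tau_r=0$. Otherwise, choose $\tau_r>0$ with $\sum_ix_{i,r}\min\{1,w_{i,r}/\tau_r\}=1$. Define

$$\ell_{i,r}=\max\{w_{i,r},\tau_r\},\qquad\lambda_{i,r}=\frac{w_{i,r}}{\ell_{i,r}},\qquad\bar q_{i,r}=\lambda_{i,r}x_{i,r},\tag{2}$$

with $\lambda_{i,r}=0$ if MD $i$ cannot use $r$. These numbers have two properties:

- **(W1)** $\sum_i\bar q_{i,r}\le1$, with equality whenever $\tau_r>0$.
- **(W2)** If $\ell_{i,r}>\tau_r$, then $\bar q_{i,r}=x_{i,r}$.

**Lemma 3.** *If $(x,q)$ is feasible for CP, then for every $r$,*

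$$\sum_i\bar q_{i,r}H_r(\ell_{i,r})\le\sum_iq_{i,r}H_r(w_{i,r}x_{i,r}/q_{i,r}).$$

*Proof.* Drop the index $r$ and ignore MDs with $x_{i,r}=0$. Let $H'$ be the right derivative, and put $A(\ell)=\ell H'(\ell)-H(\ell)$. By convexity, $A$ is nondecreasing, and $A(0)=0$. The tangent at $\ell_i$, together with $w_ix_{i,r}=\bar q_i\ell_i$, gives

$$q_iH(w_ix_{i,r}/q_i)\ge\bar q_iH(\ell_i)+(\bar q_i-q_i)A(\ell_i).$$

By (W2), $\bar q_i\ge q_i$ whenever $\ell_i>\tau$. Hence

$$\sum_i(\bar q_i-q_i)A(\ell_i)\ge A(\tau)\sum_i(\bar q_i-q_i)\ge0,$$

where the last step uses (W1) and $A(0)=0$. □

## V. Algorithm Design

Algorithm 1 is the online controller. It uses a positive nondecreasing sequence $V_1,V_2,\ldots$, with one value per period. In each slot it calls a procedure named Relax-And-Round (*RAR*).

> **Algorithm 1: *RAR*-based *DPP***
>
> Set $Q(1)=0$. For $t=1,2,\ldots$:
> 1. Observe $\beta_t$.
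> 2. Run *RAR* with $V=V_{\lceil t/D\rceil}$ and $Q=Q(t)$, and apply its decision $\bar\alpha_t$.
> 3. Set $Q(t+1)=\max\{Q(t)+\Theta_t(\bar\alpha_t),0\}$.

### A. Algorithm Design for P2

*RAR* accounts for frequency scaling through the functions $G_r$, and fixes the actual frequencies only after the loads are known.

> **Algorithm 2: *RAR***
> 1. Find a feasible solution $(x,q)$ of CP within additive error $1/2$ of the optimum.
> 2. Compute $\lambda$ from (2).
> 3. Round $(x,\lambda)$ by Algorithm 4, and allocate fractions by Lemma 1.
> 4. For the resulting loads, choose frequencies minimizing $\sum_r[VL_r^2/\omega_r+e_r(\omega_r)]$ within additive error $1/2$.

We use real arithmetic and assume that each $g_n$ can be evaluated efficiently. Evaluating $G_r$ and performing Step 4 are then one-dimensional convex minimizations. In CP, the arguments of $H_r$ lie in $[0,\Lambda_r]$, where its slope is at most $2RV\Lambda_r/F_r^L$. Thus CP minimizes a Lipschitz convex function over an explicit polytope, and the ellipsoid method [16] performs Step 1 in polynomial time. The other steps take polynomially many elementary operations.

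### B. Algorithm Design for the Rounding Problem

The input consists of distributions $x_i$ and numbers $\lambda_{i,r}\in[0,1]$ such that

$$\sum_i\lambda_{i,r}x_{i,r}\le1\qquad\text{for every }r\in\mathcal R.\tag{3}$$

A small example shows the difficulty. Let $x_1$ be uniform on $\{(1,1),(2,2)\}$ and $x_2$ uniform on $\{(1,2),(2,1)\}$. The two MDs share a server exactly when they use different base stations. Any reduction of collisions in one layer therefore increases collisions in the other. We allow such positive correlation and bound its total effect.

*1) Rounding one layer:* A *site* is a base station or a server. Let $x_{i,v}$ be the probability that $x_i$ selects site $v$. A *group system* is a finite set of groups $j$, each located at a site $v(j)$. These sites must be either all base stations or all servers. MD $i$ has a share $\mu_{i,j}$ in group $j$, subject to

$$0\le\mu_{i,j}\le\frac14,\qquad\sum_i\mu_{i,j}\le1,\qquad\sum_{j:v(j)=v}\mu_{i,j}\le x_{i,v}.\tag{4}$$

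Let $x_i^j$ be $x_i$ conditioned on selecting $v(j)$, chosen arbitrarily if $x_{i,v(j)}=0$. Each strategy contains exactly one site of each type. Hence, coordinatewise,

$$\sum_j\mu_{i,j}x_i^j\le x_i,\qquad\text{and in particular}\qquad\sum_j\mu_{i,j}\le1.\tag{5}$$

Put $\pi_{i,j}=\mu_{i,j}/(1+\mu_{i,j})$. Each group receives a clock $u_j$ uniform on $[0,1]$. Each MD receives a deadline $\delta_i\in[0,\ln2]$ with

$$\Pr(\delta_i>u)=\frac{e^{-u}}{\prod_j(1-u\pi_{i,j})},\qquad0\le u<\ln2.\tag{6}$$

This defines a distribution. The right side equals one at zero, and its logarithmic derivative is

$$-1+\sum_j\frac{\pi_{i,j}}{1-u\pi_{i,j}}\le-1+\sum_j\mu_{i,j}\le0.$$

All clocks and deadlines are independent. Together they form the *schedule* $\mathcal S$. Define

$$\zeta_{i,j}=\mathbf 1\{u_j<\delta_i\},\qquad s_{i,j}=\prod_{j':u_{j'}<u_j}(1-\zeta_{i,j'}\pi_{i,j'}).$$

> **Algorithm 3: Rounding with a group system**
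> 1. Draw the schedule. All MDs start unassigned.
> 2. Process the groups in increasing clock order. Independently of the past, group $j$ draws at most one MD, drawing MD $i$ with probability $\pi_{i,j}$. If this MD is unassigned and $u_j<\delta_i$, assign it a strategy sampled from $x_i^j$.
> 3. Independently assign each remaining MD $i$ a strategy sampled in proportion to $x_i-\sum_j\zeta_{i,j}s_{i,j}\pi_{i,j}x_i^j$.

Given $\mathcal S$, MD $i$ is unassigned just before group $j$ with probability $s_{i,j}$. It is therefore assigned by that group with probability $\zeta_{i,j}s_{i,j}\pi_{i,j}\le\mu_{i,j}$. By (5), the vector in Step 3 is nonnegative. Its total mass is the probability that MD $i$ reaches that step. Consequently, **conditional on the schedule, the strategy of MD $i$ has distribution exactly $x_i$.**

Fix any resource $r$, in either layer, and write $X_i=X_{i,r}$. Let $c_{i,j}$ be the probability that a strategy drawn from $x_i^j$ uses $r$. Define

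$$M_{i,j}=x_{i,r}-\sum_{j':u_{j'}<u_j}\zeta_{i,j'}s_{i,j'}\pi_{i,j'}c_{i,j'},\qquad y_{i,j}=\frac{M_{i,j}}{s_{i,j}}.$$

Given $\mathcal S$, the number $y_{i,j}$ is the probability that $X_i=1$, conditional on MD $i$ being unassigned just before group $j$. From (5),

$$\sum_j\mu_{i,j}c_{i,j}\le x_{i,r},\qquad\sum_j\mu_{i,j}(1-c_{i,j})\le1-x_{i,r},\tag{7}$$

and hence

$$\mu_{i,j}c_{i,j}\le M_{i,j}\le x_{i,r},\qquad M_{i,j}\le y_{i,j}\le1.\tag{8}$$

Let $U_{i,j}$ indicate that MD $i$ is unassigned just before group $j$ and that $u_j<\delta_i$. Set

$$b_{i,j}=U_{i,j}\,\mu_{i,j}(c_{i,j}-y_{i,j}).$$

**Lemma 4.** *For all real numbers $a_i$,*

$$\operatorname{Var}\Big(\sum_ia_iX_i\Big)=\sum_ia_i^2\Big[x_{i,r}(1-x_{i,r})+\sum_j\mathbb E[b_{i,j}^2]\Big]-\sum_j\mathbb E\Big[\Big(\sum_ia_ib_{i,j}\Big)^2\Big].\tag{9}$$

*Proof.* Condition on $\mathcal S$, and reveal the outcomes of the groups one at a time. The conditional expectation of $X_i$ is a martingale. Just before group $j$, it equals $X_i$ if MD $i$ is assigned, and $y_{i,j}$ otherwise.

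Let $\Delta_i$ be its increment at group $j$, and suppress the index $j$. If $U_i=0$, then $\Delta_i=0$. Suppose that $U_i=1$. If MD $i$ is drawn, $\Delta_i$ has conditional mean $c_i-y_i$. If it is not drawn, $\Delta_i$ takes a single value, whichever other MD is drawn. Since the increment has mean zero, this value is

$$-\frac{\pi_i}{1-\pi_i}(c_i-y_i)=-\mu_i(c_i-y_i).$$

Distinct MDs $i$ and $i'$ cannot both be drawn. Using $\pi_i(1+\mu_i)=\mu_i$, we obtain

$$\begin{aligned}\mathbb E[\Delta_i\Delta_{i'}\mid\text{past}]&=U_iU_{i'}(c_i-y_i)(c_{i'}-y_{i'})\big[-\pi_i\mu_{i'}-\pi_{i'}\mu_i+(1-\pi_i-\pi_{i'})\mu_i\mu_{i'}\big]\\&=-b_ib_{i'}.\end{aligned}$$

Increments at different steps are orthogonal, and the increments in Step 3 are conditionally independent. Thus

$$\operatorname{Cov}(X_i,X_{i'}\mid\mathcal S)=-\sum_j\mathbb E[b_{i,j}b_{i',j}\mid\mathcal S].$$

The conditional means do not depend on $\mathcal S$, so the same identity holds without conditioning. Expanding the variance gives (9). □

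By (9), the total harm from positive correlation is bounded by terms that each involve only one MD. We next bound these terms, and show that the last sum gives a definite saving in the rounded layer.

Write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. For $x\in[0,1]$, put $\bar x=\min\{x,1/4\}$ and

$$\kappa(x)=x-\frac{\bar x(1-\bar x)}2-\frac{x(1-x)}4,\qquad\gamma(x)=\Big(1-\frac{4x}3\Big)^+.$$

**Lemma 5.** *Let $\mathcal J_r$ be the possibly empty set of groups located at the site of $r$. For all $a_i\ge0$,*

$$\operatorname{Var}\Big(\sum_ia_iX_i\Big)\le\sum_ia_i^2x_{i,r}\big(1-\kappa(x_{i,r})\big)-\frac38\sum_{j\in\mathcal J_r}\Big(\sum_ia_i\mu_{i,j}\gamma(x_{i,r})\Big)^2.\tag{10}$$

*Proof.* Fix MD $i$, suppress its index, and write $x=x_{i,r}$. If $u_j\ge\ln2$, then $\zeta_j=0$ and $b_j=0$. Condition on $u_j=u<\ln2$. On the event $\delta>u$, every earlier group $j'$ has $\zeta_{j'}=1$. Independence of the clocks, (5), and (6) give

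$$\mathbb E[U_j\mid u_j=u]=\Pr(\delta>u)\prod_{j'\ne j}(1-u\pi_{j'})=\frac{e^{-u}}{1-u\pi_j}\in\big[e^{-u},(1+\mu_j)e^{-u}\big],\tag{11}$$

$$\mathbb E[\zeta_j/s_j\mid u_j=u]=\Pr(\delta>u)\prod_{j'\ne j}(1+u\mu_{j'})\le e^u.\tag{12}$$

The integrals of $e^{-u}$, $e^u$, and $e^{-2u}$ over $[0,\ln2]$ are $1/2$, $1$, and $3/8$, respectively.

*Positive part of $b_j$.* By (8), $(c_j-y_j)^+\le c_j(1-\mu_j)$. Also $\mu_jc_j\le\bar x\le1/4$. Hence (11) yields

$$\mathbb E[(b_j^+)^2]\le\tfrac12\mu_j^2c_j^2(1-\mu_j)^2(1+\mu_j)\le\tfrac12(\mu_jc_j)^2(1-\mu_jc_j)\le\tfrac12\mu_jc_j\,\bar x(1-\bar x).$$

*Negative part of $b_j$.* Since $y_j\le1$, we have $(y_j-c_j)^+\le y_j(1-c_j)$. Using $\mathbb E[U_j\mid\mathcal S]=\zeta_js_j$ and $y_j\le x/s_j$, we get

$$\mathbb E[(b_j^-)^2\mid\mathcal S]\le\mu_j^2(1-c_j)x^2\,\zeta_j/s_j.$$

By (12) and $\mu_j\le1/4$, it follows that $\mathbb E[(b_j^-)^2]\le\frac14\mu_j(1-c_j)x^2$.

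Summing both parts with (7) gives

$$x(1-x)+\sum_j\mathbb E[b_j^2]\le x(1-x)+\frac{x\bar x(1-\bar x)}2+\frac{x^2(1-x)}4=x(1-\kappa(x)).\tag{13}$$

*Saving from a group $j\in\mathcal J_r$.* If $\mu_j>0$, then $c_j=1$. So in all cases $b_j=U_j\mu_j(1-y_j)\ge0$, and

$$\mathbb E[b_j\mid\mathcal S]=\mu_j\zeta_j(s_j-M_j)\ge\mu_j(\zeta_js_j-x).$$

Let $\xi=e^{-u_j}\mathbf 1\{u_j<\ln2\}$, so that $\mathbb E[\xi]=1/2$ and $\mathbb E[\xi^2]=3/8$. By (11) and $b_j\ge0$,

$$\mathbb E[\xi b_j]\ge\mu_j\Big(\frac38-\frac x2\Big)^+=\frac38\mu_j\gamma(x).$$

Restoring the index $i$ and applying Cauchy–Schwarz,

$$\mathbb E\Big[\Big(\sum_ia_ib_{i,j}\Big)^2\Big]\ge\frac{\big(\sum_ia_i\mathbb E[\xi b_{i,j}]\big)^2}{\mathbb E[\xi^2]}\ge\frac38\Big(\sum_ia_i\mu_{i,j}\gamma(x_{i,r})\Big)^2.$$

Substitute this bound and (13) into (9), and discard the subtracted squares with $j\notin\mathcal J_r$. □

*2) Combining the layers:* For each resource $r$, let

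$$\nu_{i,r}=\lambda_{i,r}\min\{x_{i,r},1/4\}.$$

Write $r_k^A$ and $r_k^F$ for the access and fronthaul links of base station $k$.

> **Algorithm 4: Two-layer rounding**
>
> Choose one of the following group systems, and run Algorithm 3 on it.
> - With probability $3/7$, each server $r$ has one group, with shares $\nu_{i,r}$.
> - With probability $2/7$, each base station $k$ has two groups, with shares $\nu_{i,r_k^A}$ and $(\nu_{i,r_k^F}-\nu_{i,r_k^A})^+$.
> - With probability $2/7$, use the preceding system with $A$ and $F$ exchanged.

All three systems satisfy (4). The group sums are bounded by (3). At a base station, the two shares of MD $i$ sum to $\max\{\nu_{i,r_k^A},\nu_{i,r_k^F}\}$, which is at most its probability of selecting that station.

**Theorem 1.** *Suppose that $\lambda_{i,r}\in[0,1]$ and (3) holds. Under Algorithm 4, the strategy of each MD $i$ has distribution $x_i$. Moreover, for every resource $r$ and all $a_i\ge0$,*

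$$\mathbb E\Big[\Big(\sum_i\lambda_{i,r}a_iX_{i,r}\Big)^2\Big]\le1.85\sum_i\lambda_{i,r}x_{i,r}a_i^2.\tag{14}$$

*Proof.* Each group system preserves the marginals. Fix $r$, and write $\lambda_i=\lambda_{i,r}$ and $q_i=\lambda_ix_{i,r}$. Define $\eta(x)=\gamma(x)\bar x/x\in[0,1]$, with $\eta(0)=1$. Put

$$m=\sum_iq_ia_i,\qquad\Gamma=\sum_i\lambda_ia_i\nu_{i,r}\gamma(x_{i,r})=\sum_iq_ia_i\lambda_i\eta(x_{i,r}).$$

Under each system, $\sum_i\lambda_ia_iX_{i,r}$ has mean $m$. Apply Lemma 5 with coefficients $\lambda_ia_i$, and consider the sum of squares over $\mathcal J_r$ in (10).

If $r$ is a server, this sum equals $\Gamma^2$ with probability $3/7$. If $r$ is a link, then with probability $2/7$ one group has shares $\nu_{i,r}$, and the sum is at least $\Gamma^2$. With a further probability $2/7$, the two groups at its site have shares totaling at least $\nu_{i,r}$ for each $i$, and the sum is at least $\Gamma^2/2$. For every resource, its average is therefore at least $3\Gamma^2/7$. The left side of (14) is consequently at most

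$$m^2-\frac9{56}\Gamma^2+\sum_iq_ia_i^2\lambda_i\big(1-\kappa(x_{i,r})\big).\tag{15}$$

Define

$$\varphi(\lambda,x)=\frac{575}{512}-\frac9{32}\lambda\eta(x),\qquad\varphi_i=\varphi(\lambda_i,x_{i,r}).$$

We use $\Gamma^2\ge\frac74m\Gamma-\frac{49}{64}m^2$, then $\sum_iq_i\le1$, and finally $mz-\frac78m^2\le\frac27z^2$. This gives

$$\begin{aligned}m^2-\frac9{56}\Gamma^2&\le m\sum_iq_ia_i\varphi_i\\&\le\sum_iq_i\Big[ma_i\Big(\varphi_i+\frac78\Big)-\frac78m^2\Big]\\&\le\sum_iq_ia_i^2\cdot\frac27\Big(\varphi_i+\frac78\Big)^2.\end{aligned}$$

Since $\frac27(\varphi+\frac78)^2=\varphi+\frac27(\varphi-\frac78)^2$, it suffices by (15) to prove that, for all $\lambda,x\in[0,1]$,

$$\varphi(\lambda,x)+\lambda(1-\kappa(x))+\frac27\Big(\varphi(\lambda,x)-\frac78\Big)^2\le1.85.\tag{16}$$

The left side is convex in $\lambda$, so we only need $\lambda\in\{0,1\}$. We always have $431/512\le\varphi\le575/512$. Hence the last term is at most $\frac27(127/512)^2<0.0176$.

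*Case 1: $\lambda=0$.* The left side is below $575/512+0.0176<1.15$.

*Case 2: $\lambda=1$ and $x\le1/4$.* Here $\varphi=\frac{431}{512}+\frac{3x}8$ and $\kappa=\frac x4+\frac{3x^2}4$. Thus

$$\varphi+1-\kappa=\frac{943}{512}+\frac x8-\frac{3x^2}4\le\frac{943}{512}+\frac1{192}<1.8471.$$

Also $|\varphi-\frac78|\le31/512$, so the last term of (16) is below $0.0011$. The total is below $1.8482$.

*Case 3: $\lambda=1$ and $x\ge1/4$.* Here $\eta(x)\ge\frac1{4x}-\frac13$, and

$$\kappa=\frac{3x}4+\frac{x^2}4-\frac3{32}\ge\frac{7x}8-\frac7{64}.$$

By the arithmetic–geometric mean inequality,

$$\varphi+1-\kappa\le\frac{1191}{512}-\frac9{128x}-\frac{7x}8\le\frac{1191}{512}-\frac{\sqrt{63}}{16}<1.8301.$$

The total is below $1.8301+0.0176=1.8477$. This proves (16). □

No rounding scheme can achieve a constant below $3/2$ in (14). In the two-MD example above, take $\lambda_{i,r}=a_i=1$. The squared user counts of the two access links and the two servers always sum to 6, while the corresponding sums on the right of (14) total 4.

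### C. Performance Analysis

We first show that *RAR* retains the ratio of Theorem 1 under frequency scaling. The proof attaches a frequency to each possible user of a server, and runs the server at the largest frequency among its actual users and a base frequency.

**Theorem 2.** *Fix a state with $p_t\ge0$, and let $V>0$ and $Q\ge0$. The decision $\bar\alpha$ of RAR satisfies, for every decision $\alpha$,*

$$\mathbb E\big[VT_t(\bar\alpha)+Q\Theta_t(\bar\alpha)\big]\le1.85\,VT_t(\alpha)+Q\Theta_t(\alpha)+1.\tag{17}$$

*Proof.* By (W1), the input to Algorithm 4 satisfies (3). Fix a resource $r$, and drop its index except in $x_{i,r}$. Let $\omega^0$ attain the minimum in (1) at $L=\tau$. Let $\omega^i$ attain it at $L=\ell_i$, choosing $\omega^i=\omega^0$ when $\ell_i=\tau$.

If $\ell_i>\tau$, adding the two optimality inequalities gives

$$(\ell_i^2-\tau^2)\Big(\frac1{\omega^i}-\frac1{\omega^0}\Big)\le0.$$

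Thus $\omega^i\ge\omega^0$. Optimality of $\omega^0$ then gives

$$e(\omega^i)-e(\omega^0)\ge RV\tau^2\Big(\frac1{\omega^0}-\frac1{\omega^i}\Big)\ge0.\tag{18}$$

Let $\tilde\omega$ be the maximum of $\omega^0$ and all $\omega^i$ with $X_i=1$. This is a feasible frequency. By (18),

$$e(\tilde\omega)\le e(\omega^0)+\sum_iX_i\big(e(\omega^i)-e(\omega^0)\big).$$

Only MDs with $\ell_i>\tau$ contribute to the sum. For them, $\mathbb E[X_i]=x_{i,r}=\bar q_i$ by (W2). Therefore

$$\mathbb E[e(\tilde\omega)]\le\sum_i\bar q_ie(\omega^i)+\Big(1-\sum_i\bar q_i\Big)e(\omega^0).\tag{19}$$

For latency, recall that $w_i=\lambda_i\ell_i$. Theorem 1 with $a_i=\ell_i/\sqrt{\omega^i}$ yields

$$\mathbb E\Big[\frac{L^2}{\tilde\omega}\Big]\le\mathbb E\Big[\Big(\sum_i\frac{\lambda_i\ell_i}{\sqrt{\omega^i}}X_i\Big)^2\Big]\le R\sum_i\bar q_i\frac{\ell_i^2}{\omega^i}.\tag{20}$$

By (W1), either $\sum_i\bar q_i=1$, or $\tau=0$ and $e(\omega^0)=G(0)$. In both cases, (19) and (20) imply

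$$\mathbb E\Big[\frac{VL^2}{\tilde\omega}+e(\tilde\omega)\Big]\le G(0)+\sum_i\bar q_iH(\ell_i).$$

Sum over the resources. By Lemmas 3 and 2 and the accuracy of Step 1, the total is at most $RVT_t(\alpha)+Q\Theta_t(\alpha)+Q\bar C+\frac12$. The frequencies chosen in Step 4 cost at most $1/2$ more than the frequencies $\tilde\omega$. Subtracting $Q\bar C$ gives (17). □

With $Q=0$ and fixed frequencies, Theorem 2 also applies to the assignment problem P2-A of [1]. The expected latency is then at most 1.85 times the optimum plus $1/V$, for any chosen $V>0$.

To compare with $\rho^*$, define, for $\theta\ge0$,

$$\Psi_t(\theta)=\mathbb E\Big[\min_\alpha\{T_t(\alpha)+\theta\,\Theta_t(\alpha)\}\Big].$$

**Lemma 6.** *Under Assumption 1, the sum of $\Psi_t(\theta)$ over any $D$ consecutive slots is at most $D\rho^*$, for every $\theta\ge0$.*

*Proof.* Every policy satisfies $\Psi_t(\theta)\le\mathbb E[T_t(\alpha_t)]+\theta\,\mathbb E[\Theta_t(\alpha_t)]$. Average over $t$ and take upper limits, using that $\Psi_t$ has period $D$. For a feasible policy, the energy term contributes at most zero. Taking the infimum over feasible policies proves the lemma. □

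We can now state the main result.

**Theorem 3.** *Suppose that Assumption 1 holds, and let $B=\Theta_{\max}^2/2+1$. For $T=JD$ with $J$ a positive integer, put $\varepsilon_J=\frac{BD}J\sum_{m=1}^J\frac1{V_m}$. Then RAR-based DPP satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E[T_t(\bar\alpha_t)]\le1.85\rho^*+\varepsilon_J,\tag{21}$$

$$\frac1T\sum_{t=1}^T\mathbb E[\Theta_t(\bar\alpha_t)]\le\sqrt{\frac{2V_J(1.85\rho^*+\varepsilon_J)}T}.\tag{22}$$

*In particular, the constant choice $V_m=V$ gives*

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[T_t(\bar\alpha_t)]\le1.85\rho^*+\frac{BD}V,\qquad\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\Theta_t(\bar\alpha_t)]\le0.$$

*For $V_m=\sqrt m$, both limits hold with the term $BD/V$ removed.*

*Proof.* The queue update gives

$$\tfrac12Q(t+1)^2-\tfrac12Q(t)^2\le Q(t)\Theta_t(\bar\alpha_t)+\tfrac12\Theta_{\max}^2.\tag{23}$$

Let $t_m=(m-1)D+1$, and consider a slot $t$ in period $m$. We have $|Q(t)-Q(t_m)|\le(t-t_m)\Theta_{\max}$. Conditional on the past and on $\beta_t$, Theorem 2 therefore bounds the expectation of $V_mT_t(\bar\alpha_t)+Q(t)\Theta_t(\bar\alpha_t)$ by

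$$\min_\alpha\big\{RV_mT_t(\alpha)+Q(t_m)\Theta_t(\alpha)\big\}+(t-t_m)\Theta_{\max}^2+1.$$

The state $\beta_t$ is independent of $Q(t_m)$. Hence this minimum has expectation $RV_m\mathbb E[\Psi_t(Q(t_m)/(RV_m))]$. By Lemma 6, these expectations sum to at most $RV_mD\rho^*$ over the period.

Let $Y_m=\frac12\mathbb E[Q(t_m)^2]$. Combining the preceding bounds with (23),

$$Y_{m+1}-Y_m+V_m\sum_{t=t_m}^{t_{m+1}-1}\mathbb E[T_t(\bar\alpha_t)]\le RV_mD\rho^*+\tfrac12D^2\Theta_{\max}^2+D\le RV_mD\rho^*+BD^2.$$

Divide by $V_m$ and sum over $m\le J$. Since $Y_1=0$, $Y_m\ge0$, and $V_m$ is nondecreasing, we have $\sum_{m\le J}(Y_{m+1}-Y_m)/V_m\ge Y_{J+1}/V_J$. Thus

$$\frac{Y_{J+1}}{V_J}+\sum_{t=1}^T\mathbb E[T_t(\bar\alpha_t)]\le T(R\rho^*+\varepsilon_J).$$

Both terms on the left are nonnegative. This proves (21), and also gives $\mathbb E[Q(T+1)^2]\le2V_JT(R\rho^*+\varepsilon_J)$. The queue update implies $\sum_{t\le T}\Theta_t(\bar\alpha_t)\le Q(T+1)$, so Jensen's inequality gives (22).

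For constant $V$, we have $\varepsilon_J=BD/V$. For $V_m=\sqrt m$, we have $\varepsilon_J\le2BD/\sqrt J$. In both cases, the right side of (22) tends to zero. Per-slot costs are bounded, so an incomplete last period does not affect the limits. □

## VI. Conclusion

Under Assumption 1, *EOTORA* admits a randomized online algorithm that meets the energy budget and has approximation ratio 1.85, both in expected time average. This removes the dependence on the frequency range from the guarantee of [1], and goes below the factor 2 of independent rounding.

Our results are analytical, and we have not compared the algorithm experimentally with that of [1]. We do not claim that 1.85 is optimal. The best constant in the rounding inequality (14) lies between 1.5 and 1.85, and any efficient marginal-preserving scheme with a smaller constant would improve Theorems 2 and 3 to that constant.
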